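# Causality limits on cross-correlation–response relations for systems driven by colored shot noise

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how closely the input-output cross-spectrum of a shot-noise–driven system can be matched by its susceptibility when the input is not Poissonian. The input is a stationary point process with square-integrable conditional intensity and trivial remote past. We allow any causal modulation of bounded Fisher information and any frequency-dependent prefactor, and we measure the error in the worst case over driven systems.

If the input rate responds with minimum phase, as it does under a plain rate modulation, a logarithmic frequency integral of the error is bounded below by the gap between linear and nonlinear prediction of the input. This bound is attained for renewal input of finite variance. We also determine the best error achievable uniformly in frequency, treat delayed rate responses, and construct Cox inputs whose worst-frequency error tends to 100%.

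Finally, we drop the phase condition and admit several modulations. For renewal input of finite variance, finitely many susceptibilities give an exact relation only if a single one does, and we find when this happens. It never happens for the spike train of a white-noise–driven leaky integrate-and-fire neuron.

## I. Introduction

Random sequences of events usually have memory. A neuron recovers after each spike, a detector is blind after each count, and the intensity of a light source drifts. A system that receives such events is driven by colored shot noise.

For Gaussian input, the Furutsu-Novikov theorem [1] ties the input-output cross-correlation of any system to its linear response. Stubenrauch and Lindner [2] derived the corresponding cross-correlation–response relation (CRR) for Poisson input. For colored shot noise $\eta$ and output $x$, they proposed the approximation

$$S_{x\eta}(\omega)\approx \frac{S_\eta(\omega)}{\chi_\eta(\omega)}\,\chi_x(\omega). \tag{1}$$

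Here $S$ denotes spontaneous spectra, and $\chi_x$ and $\chi_\eta$ are the susceptibilities of the output and of the input rate. For $\chi_\eta\equiv1$ this is their color-corrected CRR. In general it is their formula for the remote control of a neuron.

In their simulations, Eq. (1) works well for a Cox process and in a sparse network. It fails in a frequency band when the input consists of every $n$th event of a Poisson process.

There are three natural ways to attempt a repair. One can modulate the input differently, because a rate does not specify a non-Poissonian process. One can change the prefactor. One can also add further susceptibilities, as Ref. [2] does for random amplitudes. In this paper we determine how far these repairs can go.

The closest earlier results concern fluctuation-response inequalities at finite frequency [3,4]. Our squared error turns out to be one minus Dechant's response efficiency [3], evaluated for the input train, so the corresponding inequality says that it is nonnegative. Zheng and Lu [5] express the response of non-Markovian jump processes through the martingale representation that we also use. They interpret the slack in the inequality as a dispersion over histories. Gu [6] bounds violations of the fluctuation-dissipation theorem from above. We bound the slack from *below*, after optimizing over modulations.

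Our method goes back to Bode's integral constraints [7], in particular to their version for the alignment of a plant and a controller [8]. The function class in Sec. IV is that of Douglas, Shapiro, and Shields [9]. To our knowledge, the bounds and the exactness criterion below are new.

We first derive a sum rule and two extensions, and then apply them to renewal and Cox input. Relations with several susceptibilities come last.

## II. Sum rule for the violation of the CRR

Let $\eta(t)=\sum_i\delta(t-t_i)$ be a stationary simple point process with rate $0<r<\infty$ and history $\mathcal F_t$. Throughout, we make two assumptions:

- The process has a conditional intensity $\lambda(t)$, given its own past, with $\langle\lambda^2\rangle<\infty$.
- Its remote past $\bigcap_t\mathcal F_t$ is trivial.

A *system* $x(t)$ is a real, square-integrable, time-invariant functional of the input up to time $t$.

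A *modulation* by a smooth, compactly supported signal $\varepsilon\nu(t)$ is described by its score $\Sigma[\nu]$. This means that the linear response of a functional $F$ is $\langle F\,\Sigma[\nu]\rangle$. We require three properties:

- The map $\nu\mapsto\Sigma[\nu]$ is linear and commutes with time shifts.
- The Fisher information is bounded: $\langle\Sigma[\nu]^2\rangle\le \mathrm{const}\int\nu^2dt$.
- It is causal: $\langle\Sigma[\nu]\,|\,\mathcal F_t\rangle=0$ if $\nu$ vanishes before $t$.

The signal may act on hidden variables, such as a membrane voltage or a parent Poisson process. The score is then the conditional mean of the hidden score given $\eta$, and it inherits these properties. When there is only one modulation, we assume $\chi_\eta\not\equiv0$.

To describe all systems at once, let $\mathcal H$ be the Hilbert space of complex functionals of the input before time zero, with

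$$(f,f')=\langle\lambda(0)ff'\rangle/r,\qquad \|f\|^2=(f,\bar f).$$

The bracket is bilinear, and the constant $1$ is a unit vector. Fourier transforms use $e^{i\omega t}$, and $\|F\|_2^2=\int\|F(\omega)\|^2d\omega/2\pi$. We write $H^2$ and $H^\infty$ for the scalar or $\mathcal H$-valued Hardy spaces of the upper half-plane. The projection onto $H^2$ (positive times) is $\Pi_+$, and $\Pi_-=1-\Pi_+$. Statements about real frequencies hold almost everywhere.

In App. A we assign a symbol $X\in H^2$ to each system and a symbol $c\in H^\infty$ to each modulation. Every symbol with the reality property $F(-\omega)=\overline{F(\omega)}$ occurs. The input itself has the symbol $g=1+k$, where $k\in H^2$ is the symbol of $\lambda$, so that $\|k\|_2^2=\operatorname{Var}(\lambda)/r$. In these terms,

$$\begin{gathered}S_x=r\|X\|^2,\qquad S_\eta=r\|g\|^2,\qquad S_{x\eta}=r(X,\bar g),\\ \chi_x=r(X,c),\qquad \chi_\eta=r(g,c).\end{gathered}\tag{2}$$

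The relative error of the best system-independent relation $S_{x\eta}\approx A\chi_x$ is

$$\mathcal E(\omega)=\inf_{A\in\mathbb C}\ \sup_x\frac{|S_{x\eta}-A\chi_x|}{\sqrt{S_xS_\eta}}.$$

The supremum runs over systems with continuous symbols. The value $\mathcal E=1$ means that no prefactor does better than $A=0$.

At $\omega\neq0$, the vector $X(\omega)$ is arbitrary, as the symbols $f_1/(1-i\omega)+f_2/(2-i\omega)$ with real $f_1,f_2\in\mathcal H$ show. Hence $\mathcal E=\inf_A\|\bar g-Ac\|/\|g\|$, that is,

$$1-\mathcal E^2=\frac{|(g,c)|^2}{\|g\|^2\|c\|^2}=\frac{|\chi_\eta|^2}{S_\eta J},\tag{3}$$

where $J=r\|c\|^2$ is the Fisher information spectrum. An exact CRR thus requires the causal vector $c$ to be parallel to the anticausal vector $\bar g$. We measure the total mismatch by

$$\mathcal B=-\int_{-\infty}^\infty\frac{d\omega}{2\pi}\,\ln\left[1-\mathcal E^2(\omega)\right].$$

We need some standard facts [10]. A zero-free analytic function $O$ is *outer*, or minimum phase, if $\ln|O|$ is the Poisson integral of its boundary values. Functions with positive real part are outer. A *Smirnov function* is an $H^\infty$ function divided by a bounded outer function. This class contains $H^2$ and is closed under sums and products. A Smirnov function with square-integrable or bounded boundary values lies in $H^2$ or $H^\infty$, respectively.

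Every nonzero Smirnov function $F$ has an outer factor $O$, with $|O|=\|F\|$ on the real axis and $\|F/O\|\le1$ above it. By the reality property, we may take all outer factors below to be positive on the imaginary axis. We will use the Poisson average at the point $iy$,

$$[F]_y=\int\frac{y\,F(\omega)\,d\omega}{\pi(y^2+\omega^2)},\qquad \frac y2[F]_y\uparrow\int F\,\frac{d\omega}{2\pi}\quad(F\ge0,\ y\to\infty).\tag{4}$$

We begin with the input. Let $G$ be the outer factor of $g$, and put

$$u=g/G,\qquad s=|G|^2=S_\eta/r,\qquad \kappa=(k,1).$$

Because $\kappa\in H^2$, the real number $\kappa(iy)$ is $o(y^{-1/2})$. The identity $s-1=2\operatorname{Re}\kappa+\|k\|^2$ gives

$$\ln G(iy)=\kappa(iy)+\tfrac12\left[\|k\|^2-(s-1-\ln s)\right]_y .$$

Set $m(y)=(u(iy),1)=[1+\kappa(iy)]/G(iy)$. Since $s-1-\ln s\ge0$, Eq. (4) shows that $-y\ln m(y)$ converges to

$$\Delta=\frac{\operatorname{Var}\lambda}{r}-\int\frac{d\omega}{2\pi}\left[\frac{S_\eta}{r}-1-\ln\frac{S_\eta}{r}\right].\tag{5}$$

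As $m\le1$, we have $\Delta\ge0$, and the integral is finite. On the real axis $\|u-1\|^2=2-2\operatorname{Re}(u,1)$, so $\frac y2[\|u-1\|^2]_y=y[1-m(y)]$. Therefore

$$u-1\in H^2,\qquad \|u-1\|_2^2=\Delta.\tag{6}$$

This constant has a direct meaning. The best linear predictor $\ell(t)$ of the intensity is $r$ plus the output of the Wiener-Hopf filter $1-1/G$ applied to $\eta-r$ [11]. The symbol of $\lambda-\ell$ is $k-(1-1/G)g=u-1$. Thus $\Delta=\langle(\lambda-\ell)^2\rangle/r$ measures what linear prediction misses.

Now consider a modulation. Let $v$ be $c$ divided by its outer factor, and let $\Theta$ be $\chi_\eta$ divided by its outer factor. The function $\Theta$ is the all-pass part of the rate response. We call the modulation *minimum phase* if $\Theta=1$, possibly after changing the sign of $\nu$. This includes every plain rate modulation, $\chi_\eta\equiv1$.

By Eqs. (2) and (3), we have $(u,v)=\Theta w$, where $w$ is outer and $|w|^2=1-\mathcal E^2$. Both $u$ and $v$ are unit vectors on the real axis, so

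$$\|v-\Theta\bar u\|^2=2-2\operatorname{Re}w.$$

Taking the Poisson average gives

$$\frac y2\left[\|v-\Theta\bar u\|^2\right]_y=y[1-w(iy)]=y\left(1-e^{-\mathcal B_y/y}\right),$$

where $\mathcal B_y=\frac y2[-\ln(1-\mathcal E^2)]_y$ increases to $\mathcal B$. The right-hand side tends to $\mathcal B$, whether this is finite or not. Hence

$$\mathcal B=\|v-\Theta\bar u\|_2^2=\|(v-\Theta)-\Theta(\bar u-1)\|_2^2.\tag{7}$$

By Eq. (6), $\mathcal B$ is finite exactly when the bounded analytic function $v-\Theta$ lies in $H^2$. For $\Theta=1$, the term $\bar u-1$ is orthogonal to $H^2$. We obtain, for every minimum-phase modulation, the sum rule

$$\boxed{\ \mathcal B=\Delta+\|v-1\|_2^2\ \ge\ \frac{\langle(\lambda-\ell)^2\rangle}{r}.\ }\tag{8}$$

The lower bound depends only on the spontaneous input. No choice of prefactor or minimum-phase modulation brings the integrated error below it.

Equality holds exactly when $v=1$. This is the *gain modulation* $\lambda\to\lambda(1+\varepsilon\nu)$, up to a minimum-phase filter applied to $\nu$. The bound is therefore attained whenever the rate response to gain modulation is minimum phase. We verify this for renewal input in Sec. III A.

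### A. Extension: the worst frequency

One might try to spread the error thinly over a wide band. The limit to this is set by the Hankel norm

$$\rho=\sup\left\{\|\Pi_-(\bar uf)\|_2:\ f\in H^2\text{ scalar},\ \|f\|_2=1\right\}\le 1.$$

Suppose a minimum-phase modulation has $\mathcal E_{\max}=\operatorname{ess\,sup}\mathcal E<1$, and put $\gamma=(1-\mathcal E_{\max}^2)^{-1/2}$. Then $c_0=v/w$ lies in $H^\infty$ and satisfies

$$(u,c_0)=1,\qquad\|c_0\|\le\gamma.\tag{9}$$

The Hermitian $L^2$ product of $c_0f$ and $\bar uf$ equals $\|f\|_2^2$. Because $c_0f\in H^2$, the Cauchy-Schwarz inequality gives

$$\|f\|_2\le\gamma\|\Pi_+(\bar uf)\|_2\qquad\text{for all scalar }f\in H^2.\tag{10}$$

Since $\|\bar uf\|_2=\|f\|_2$, this is equivalent to $1-\rho^2\ge\gamma^{-2}$.

For the converse we use the Toeplitz corona theorem [12]. It states that, for $u\in H^\infty$ with values in a separable Hilbert space, Eq. (10) implies that Eq. (9) has a solution $c_0\in H^\infty$ with the same $\gamma$. If $\rho<1$, we apply it with $\gamma=(1-\rho^2)^{-1/2}$. Averaging $c_0(z)$ with $\overline{c_0(-\bar z)}$ enforces the reality property. The resulting modulation has the outer rate response $rG$, and $\mathcal E\le\rho$ by Eq. (3). Thus, among minimum-phase modulations,

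$$\boxed{\ \mathcal E_{\max}\ge\rho,\quad\text{with equality for some modulation if }\rho<1.\ }\tag{11}$$

For $\operatorname{Im}z>0$, the function $f=i/(\omega-\bar z)$ satisfies $\Pi_+(\bar uf)=\overline{u(z)}f$. This gives the convenient estimate

$$\rho^2\ge1-\|u(z)\|^2.\tag{12}$$

### B. Extension: delayed rate response

For a general all-pass factor $\Theta$, put

$$U=\Pi_-[\Theta(\bar u-1)],\qquad\Delta_\Theta=\|U\|_2^2.$$

Projecting onto negative times in Eq. (7) gives $\mathcal B\ge\Delta_\Theta$.

To approach this bound, assume $\rho<1$, take the optimal $c_0$ from above, and define

$$c_1=\Theta\bar u-U=\Theta+\Pi_+[\Theta(\bar u-1)],\qquad c=c_1+[\Theta-(u,c_1)]\,c_0 .$$

Then $c$ is a Smirnov function with $(u,c)=\Theta$. On the real axis, write $c_0=\bar u+c_\perp$ and $U=(u,U)\bar u+U_\perp$, with $c_\perp$ and $U_\perp$ orthogonal to $\bar u$. We find

$$\|c\|^2-1=\|(u,U)c_\perp-U_\perp\|^2\le\|c_0\|^2\|U\|^2.$$

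Dividing $c$ by its outer factor gives a modulation with all-pass factor $\Theta$ and $\mathcal B=\int\ln\|c\|^2d\omega/2\pi$. Since $\ln t\le t-1$, the modulations with a prescribed $\Theta$ satisfy

$$\Delta_\Theta\le\inf\mathcal B\le\frac{\Delta_\Theta}{1-\rho^2}.\tag{13}$$

For a pure delay $\Theta=e^{i\omega\tau}$, the quantity $r\Delta_\Theta$ is the variance of $\langle\lambda(\tau)-\ell(\tau)\,|\,\mathcal F_0\rangle$. A delay therefore helps to the extent that the nonlinear part of the intensity cannot be forecast over that delay.

## III. Applications of the sum rule

To compute $g$, consider $Y_z=\int_0^\infty e^{izt}\eta(t)\,dt$ with $\operatorname{Im}z>0$. By App. A, the martingale $\langle Y_z|\mathcal F_t\rangle$ jumps by $e^{izt}g(z)$ at an event at time $t>0$, where $g(z)$ is evaluated on the history preceding that event. Moreover,

$$\left\langle|Y_z-\langle Y_z|\mathcal F_0\rangle|^2\right\rangle=\frac{r\|g(z)\|^2}{2\operatorname{Im}z}.\tag{14}$$

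### A. Renewal input

Let the intervals $T$ be independent, with density $p$, survival function $L$, and finite variance. The condition $\langle\lambda^2\rangle<\infty$ reads $\int p^2/L<\infty$. The remote past is trivial by renewal coupling [13]. Under the weight $\lambda(0)/r$, the age $a$ (the time since the last event) has density $p$. Define

$$P(z)=\langle e^{izT}\rangle,\qquad P_a(z)=\langle e^{iz(T-a)}\,|\,T>a\rangle.$$

At age $a$, the events after time $t$ contribute $e^{izt}P_a/(1-P)$ to $\langle Y_z|\mathcal F_t\rangle$. An event at $t$ adds $e^{izt}$ and replaces $P_a$ by $P$. Hence

$$g=\frac{1-P_a}{1-P},\qquad S_\eta=r\,\frac{1-|P|^2}{|1-P|^2},\tag{15}$$

where the second formula is the usual renewal spectrum [11].

Gain modulation has $\chi_\eta=r(1-Q)/(1-P)$, where $Q=\int p(a)P_a\,da$ is the transform of the probability density

$$q(t)=\int\frac{p(a)p(a+t)}{L(a)}\,da.$$

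Both $1-Q$ and $1-P$ have positive real part. The rate response is therefore minimum phase, and the bound in Eq. (8) is attained.

It is attained even by a plain rate modulation. Indeed, $q$ has the finite mean $\int L\ln(1/L)$, so the outer function $(1-P)/[r(1-Q)]$ is bounded near $\omega=0$. It is also bounded elsewhere, since $|Q|<1$ there and $Q\to0$ at infinity. Filtering $\nu$ with it gives $\chi_\eta\equiv1$.

To evaluate $\Delta$, we use Eq. (15) to write

$$-y\ln m(y)=-y\ln[1-Q(iy)]+\frac y2\left[\ln(1-|P|^2)\right]_y.$$

With $\psi=p/\sqrt L\in L^2$, we have $q(t)=\int\psi(a)\psi(a+t)\sqrt{L(a+t)/L(a)}\,da$. This is at most $\int\psi^2$. It tends to that value as $t\downarrow0$, by continuity of translations in $L^2$ and dominated convergence. Thus $yQ(iy)\to\int p^2/L$, and the optimum over minimum-phase modulations is

$$\boxed{\ \min\mathcal B=\Delta=\int_0^\infty\frac{p^2(a)}{L(a)}\,da+\int\frac{d\omega}{2\pi}\ln\left[1-|P(\omega)|^2\right].\ }\tag{16}$$

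For exponential intervals, with or without an added dead time, the two terms cancel.

Keeping every $n$th Poisson event, as in Fig. 4 of Ref. [2], gives $P=(1-i\omega/nr)^{-n}$. For $n=2$, the integrals yield

$$\Delta=2r\left[\int_0^\infty\frac{e^{-t}}{1+t}\,dt+\sqrt2-2\right]\approx0.0211\,r,$$

and Eq. (15) gives

$$u-1=\frac{(2+2ra)/(1+2ra)-\sqrt2}{\sqrt2-i\omega/2r}.$$

In the time domain this is a single exponential. A delay $\tau$ therefore gives $\Delta_\Theta=\Delta e^{-4\sqrt2r\tau}$. The Hankel operator has rank one, with $\rho^2=\Delta/(4\sqrt2r)$. The best worst-frequency error of any minimum-phase modulation is thus $\rho\approx6.1\%$.

For increasingly regular input, $\Delta/r$ diverges. In the first term of Eq. (16), we standardize the interval and use the local central limit theorem with Fatou's lemma. In the second, we set $\omega=r\sqrt n\,t$ and use dominated convergence, based on $(1+t^2/n)^{-n}\le(1+t^2)^{-1}$. With the standard normal density $\varphi$ and distribution function $\Phi$, the result is

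$$\liminf_{n\to\infty}\frac{\Delta}{r\sqrt n}\ge\int\frac{\varphi^2}{\Phi}\,dt-\frac{\zeta(3/2)}{2\sqrt\pi}\approx0.903-0.737.$$

### B. Cox input

Reference [2] motivates Eq. (1) with Cox processes of Gaussian intensity. We now show that the Cox property alone guarantees no accuracy, even if the intensity fluctuates weakly. Take the intensity $R\,W(t)$ with

$$W(t)=b+\sum_j\alpha(t-s_j),\qquad\alpha(t)=e^t\,\mathbf 1_{[0,1)}(t),$$

where the $s_j$ are Poisson events of unit rate. The fixed baseline $b>0$ can make the coefficient of variation of $W$ as small as we wish. The input has a finite range of dependence and $\langle\lambda^2\rangle\le R^2\langle W^2\rangle$, so our assumptions hold.

The pulse transform $\tilde\alpha(z)=(e^{1+iz}-1)/(1+iz)$ vanishes at $z_0=2\pi+i$. Since $S_\eta=r+R^2|\tilde\alpha|^2$, we have

$$r|G(z_0)|^2\ge R^2|O(z_0)|^2,$$

where $O$ is the outer factor of $\tilde\alpha$. It has no zeros and does not depend on $R$.

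As $R\to\infty$, the variable $Y_{z_0}/R$ approaches $Y_*=\int_0^\infty e^{iz_0t}W(t)\,dt$ with mean-square error $O(1/R)$. A pulse with $s_j>0$ contributes $e^{iz_0s_j}\tilde\alpha(z_0)=0$ to $Y_*$. Hence $Y_*$ depends only on the $s_j$ in $(-1,0]$, which are the upward jumps of $W$ in that interval.

It follows that $Y_*$ can be approximated in mean square by bounded continuous functions of finitely many integrals $\int_IW$ with $I\subset(-1,0]$. Each of these integrals is the limit in probability of the observed quantity $R^{-1}\int_I\eta$. The left-hand side of Eq. (14) is therefore $o(R^2)$. Consequently $\|u(z_0)\|\to0$, and Eq. (12) gives

$$\rho\to1\qquad(R\to\infty).\tag{17}$$

For these inputs, the worst-frequency error tends to 100%, uniformly over all minimum-phase modulations and all prefactors.

## IV. Further variants of the CRR

We now allow arbitrary all-pass factors and several modulations, and ask when a relation can be exact. The input is a renewal process as in Sec. III A.

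### A. Several response functions

Suppose that modulations $c_1,\dots,c_N$ and system-independent functions $A_j$ satisfy

$$S_{x\eta}(\omega)=\sum_{j=1}^NA_j(\omega)\,\chi_{x,j}(\omega)\qquad\text{for all systems }x\tag{18}$$

on a set $E$ of frequencies of positive measure. Testing with a countable dense family of the rational symbols used in Sec. II shows that $\bar g=\sum_jA_jc_j$ on $E$.

By Eq. (15),

$$(1-\bar P)\,\bar g=1-\bar P_a=\phi-\bar P\,\beta,\tag{19}$$

where

$$\phi=1+\frac1{L(a)}\int_0^ae^{i\omega(a-t)}p(t)\,dt,\qquad\beta=\frac{e^{i\omega a}}{L(a)}.$$

For each age with $L(a)>0$, both $\phi$ and $\beta$ are $H^\infty$ functions of frequency. For each real frequency, however,

$$\beta\notin L^2(p\,da),\qquad\text{because }\int p/L^2=\infty.\tag{20}$$

Let $\mathcal N$ be the field of quotients of scalar $H^\infty$ functions, known as functions of bounded type. An element of $\mathcal N$ that vanishes on $E$ is zero [10].

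Enumerate the positive rationals $a_l$ with $L(a_l)>0$. Pairing with the indicators $\mathbf 1_{a<a_l}$ turns each of $\phi,\beta,c_1,\dots,c_N$ into a sequence with entries in $\mathcal N$. Let $\mathcal C$ be the $\mathcal N$-linear span of the sequences $c_j$. We use two observations.

1. By linear algebra, a sequence lies in $\mathcal C$ exactly when it is annihilated by every finitely supported $\mathcal N$-linear form that annihilates all $c_j$.
2. If the sequence of a function of frequency and age lies in $\mathcal C$, then that function is in $L^2(p\,da)$ at almost every real frequency. Indeed, the pairings determine it, so it equals a finite combination of the conditional means of the $c_j$ given the age.

By Eq. (20), $\beta\notin\mathcal C$. Choose a finitely supported form $\Lambda$ with $\Lambda(c_j)=0$ and $\Lambda(\beta)=1$, and set $F=\Lambda(\phi)\in\mathcal N$. Applying $\Lambda$ to Eq. (19) gives $F=\bar P$ on $E$.

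Next, any finitely supported form that annihilates the $c_j$ maps $\phi-F\beta$ to an element of $\mathcal N$ that vanishes on $E$, and hence to zero. Therefore $\phi-F\beta\in\mathcal C$, and this function is in $L^2(p\,da)$ at almost every real frequency. So is the bounded function $\phi-\bar P\beta$. Their difference is $(\bar P-F)\beta$, and Eq. (20) forces $\bar P=F$ on the whole real axis.

Conversely, let $\bar P=F_1/F_2$ with $F_1,F_2\in H^\infty$, and put $h(z)=F_2(z)\overline{F_2(-\bar z)}$. Both $h$ and $h\bar P$ are in $H^\infty$ and have the reality property. For each age, $c=h\phi-(h\bar P)\beta$ is then in $H^\infty$, with boundary values $h(1-\bar P_a)$. It is bounded by $2\sup|h|$ uniformly in the age, so it defines a modulation. By Eq. (19), it satisfies $\chi_x=h(1-\bar P)S_{x\eta}$ for every system.

We have proved that **the following are equivalent**:

1. Finitely many modulations give an exact CRR, Eq. (18), on some set of frequencies of positive measure.
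2. One modulation gives an exact CRR at almost all frequencies.
3. The function $\overline{P(\omega)}$ is the boundary value of a quotient of two bounded analytic functions in the upper half-plane.

In the second case, choosing a linear filter for $x$ shows that the exact relation is Eq. (1).

To test the third condition, we use the Lusin-Privalov theorem [14]: a meromorphic function whose nontangential limits vanish on a set of positive measure is zero. If $\bar P$ is analytic near the real axis, the quotient must therefore agree with its analytic continuation.

For gamma intervals of shape $n>1/2$, the continuation is $(1+iz/nr)^{-n}$. It is rational for integer $n$ and has a branch point otherwise. An exact CRR thus exists precisely for integer shapes.

### B. Input from an integrate-and-fire neuron

In the remote-control problem of Ref. [2], the input is itself the output of a neuron. Consider the leaky integrate-and-fire model

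$$\dot V=\mu-V+\sqrt{2D}\,\xi(t)$$

with white Gaussian noise, $D>0$, threshold $V_T$, and reset $V_R<V_T$. Its interval density is continuous, vanishes at zero, and is asymptotic to an exponential [15]. The hazard $p/L$ is therefore bounded, and Sec. IV A applies. In terms of parabolic cylinder functions [15],

$$\overline{P(\omega)}=e^{(d_R^2-d_T^2)/4}\,\frac{\mathcal D_{-i\omega}(d_R)}{\mathcal D_{-i\omega}(d_T)},\qquad d_{R,T}=\frac{\mu-V_{R,T}}{\sqrt D}.\tag{21}$$

The poles of a function of bounded type obey the Blaschke condition $\sum\operatorname{Im}z/(1+|z|^2)<\infty$ [10]. In App. B we show that the poles of Eq. (21) violate it.

Hence, **for all parameter values, no finite set of modulations of this neuron gives an exact CRR on any frequency band.** In particular, under current injection, Eq. (1) fails at almost every frequency for some target system.

The conclusion reverses if the voltage is reflected at any level below the reset. The passage time from a reflecting barrier to a higher level has the transform

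$$P_0=\prod_j(1-i\omega/\sigma_j)^{-1},\qquad\sigma_j>0,\qquad\sum_j1/\sigma_j<\infty,$$

and the associated eigenfunction expansion again gives a bounded hazard [16]. The ratio $P_0/\bar P_0$ is a Blaschke product, so $\bar P_0\in\mathcal N$. By the strong Markov property, $P$ is the quotient of two such transforms, one for the threshold and one for the reset. Thus $\bar P\in\mathcal N$, and a single suitable modulation makes Eq. (1) exact.

## V. Summary and outlook

We have determined how far the color-corrected CRR can be improved as a relation valid for all driven systems. Under minimum-phase modulation, its integrated error is at least the nonlinear prediction gap $\Delta$, and its worst-frequency error is at least $\rho$. The first bound is attained for renewal input of finite variance, and the second whenever $\rho<1$. Equation (13) quantifies what a delayed rate response can gain. For renewal input of finite variance, additional susceptibilities never produce an exact relation where a single one cannot.

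These are worst-case statements. A particular system can do much better: Eq. (1) is exact for linear filters, and our bounds do not conflict with the numerical agreement reported in Ref. [2]. We have also assumed that the output does not feed back onto the input. Recurrent networks and marked input would require a matrix version of the sum rule.

## Appendix A: Symbols of systems and modulations

Let $dM=(\eta-\lambda)\,dt$, and let $\theta_t$ be the time shift. A predictable process can be written as $f(t)\circ\theta_t$, where $f(t)$ depends on the input before time zero [17]. For $f\in L^2(\mathbb R;\mathcal H)$, define

$$I[f]=\int f(t)\circ\theta_t\,dM(t),\qquad\text{so that}\qquad\langle I[f]I[f']\rangle=r\int(f,f')\,dt.$$

The martingale representation theorem [17] states that, for every square-integrable functional $F$ of the input, $F-\langle F|\mathcal F_{t_0}\rangle$ is such an integral over $(t_0,\infty)$, with a unique integrand. Since the remote past is trivial, letting $t_0\to-\infty$ gives $F-\langle F\rangle=I[f]$. Conditioning on $\mathcal F_t$ cuts off $f$ at time $t$.

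Systems therefore have the form $x(t)=\langle x\rangle+I[f_x(t-\cdot)]$, with an arbitrary real $f_x\in L^2(\mathbb R_+;\mathcal H)$. The symbol $X$ is the Fourier transform of $f_x$.

Because $\eta\,dt=dM+\lambda\,dt$, the input has the kernel $\delta+f_\lambda$, whose transform is $g=1+k$. In particular, the integrand of $Y_z$ at time $t>0$ is

$$e^{izt}+\int_t^\infty e^{izt'}f_\lambda(t'-t)\,dt'=e^{izt}g(z).$$

This proves the jump formula of Sec. III and Eq. (14).

For a modulation, write $\Sigma[\nu]=I[f_\nu]$. The map $\nu\mapsto f_\nu$ is bounded on $L^2$, time invariant, and causal. Such maps are precisely the Fourier multipliers with symbols $c\in H^\infty$ [18]. The isometry now gives Eq. (2).

Conversely, every $c\in H^\infty$ with the reality property comes from an actual change of the intensity. Let $\Gamma(t)=f_\nu(t)\circ\theta_t$. Define $\Gamma_\varepsilon$ by clipping $\Gamma$ at $\pm1/(2|\varepsilon|)$ and switching it off once $\int^t\lambda\Gamma^2$ reaches $1/|\varepsilon|$. The intensity $\lambda(1+\varepsilon\Gamma_\varepsilon)$ depends causally on $\nu$, and its likelihood ratio solves $dZ=\varepsilon Z_-\Gamma_\varepsilon\,dM$.

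The process $Z^2\exp(-\varepsilon^2\int\lambda\Gamma_\varepsilon^2)$ is a positive local martingale. Hence $Z$ is a martingale with $\langle Z^2\rangle\le e^{|\varepsilon|}$, and Doob's inequality gives $\sup_t|Z-1|\to0$ in $L^2$. The Davis and Cauchy-Schwarz inequalities then yield

$$\frac{Z_\infty-1}{\varepsilon}=\int Z_-\Gamma_\varepsilon\,dM\ \longrightarrow\ I[f_\nu]\qquad\text{in }L^1,$$

which is the required score.

## Appendix B: Poles for the leaky integrate-and-fire neuron

At $\omega=i\sigma$ with $\sigma>0$, Eq. (21) is proportional to $\mathcal D_\sigma(d_R)/\mathcal D_\sigma(d_T)$, a quotient of entire functions of $\sigma$. For fixed real $d$ and $\sigma\to\infty$, one has [19]

$$\mathcal D_\sigma(d)=\frac{2^{\sigma/2}\,\Gamma\!\left(\frac{\sigma+1}2\right)}{\sqrt\pi}\left[\cos\left(\frac{\pi\sigma}2-d\sqrt\sigma\right)+o(1)\right].$$

For large $\sigma$, the phase advances by more than $2\pi$ over any interval of length 5. Each such interval therefore contains a zero of $\mathcal D_\sigma(d_T)$. At that zero, the bracket for $d_R$ has modulus

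$$\left|\sin\left[(d_R-d_T)\sqrt\sigma\right]\right|+o(1).$$

For large integers $j$, the zero is thus a pole of Eq. (21) whenever

$$(j+\tfrac14)\pi\le(d_R-d_T)\sqrt\sigma\le(j+\tfrac34)\pi.$$

The $j$th such window has length of order $j$ and lies at $\sigma$ of order $j^2$. Its poles contribute at least a constant times $1/j$ to the Blaschke sum, which therefore diverges.
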